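# Private Federated Convex Optimization with Few Bits: One Pass at Every Level of Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the machines must upload in private federated Stochastic Convex Optimization (SCO) with heterogeneous data. With $M$ machines holding $n$ samples each, the linear-time method of Reshef and Levy uploads $nd$ real numbers per machine, and its error grows with the smoothness constant. We give a protocol that computes at most one gradient per sample and has optimal error, up to logarithms, for smooth and non-smooth losses alike. It uploads $\tilde O(d\sqrt n+n)$ bits per machine, and fewer under smoothness. With enough machines the upload of a smooth problem falls to $\tilde O(d)$ bits or less over the entire run, and we prove a matching lower bound for this regime.

## 1 Introduction

A Federated Learning (FL) protocol must balance accuracy, Differential Privacy (DP), computation and communication. Consider $M$ machines with $n$ samples each, $G$-Lipschitz and $L$-smooth convex losses, a domain of diameter $D$ in $\mathbb R^d$, and privacy level $\rho$. When the server is untrusted, the optimal excess loss is, up to logarithms (Lowy & Razaviyayn, 2023),
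$$\varepsilon_\star=GD\Big(\frac1{\sqrt{nM}}+\frac{\sqrt d}{\rho n\sqrt M}\Big).$$

Reshef & Levy (2024, Theorem 5.2) use $2nM$ gradients to obtain excess loss
$$O\Big(\frac{(G^*+LD)D}{n}+\frac{\tilde\sigma D}{\sqrt{nM}}+\frac{SD\sqrt d}{\rho n\sqrt M}\Big).\tag{1}$$
Here $S=G+2LD$, $G^*\le G$ is the gradient norm at the optimum, and $\tilde\sigma\le S$ is a variance parameter. This bound degrades once $LD\gg G$, and every machine uploads $n$ full vectors.

Gao et al. (2024) reach $\tilde O(\varepsilon_\star)$ with $\tilde O(\sqrt{\kappa_\star})$ vectors per machine, where $\kappa_\star=\kappa(\varepsilon_\star)$ and
$$\kappa(\varepsilon)=\min\big\{\max\{1,LD^2/\varepsilon\},\ (GD/\varepsilon)^2\big\}.$$
Their gradient complexity is superlinear, and their upload per machine grows with $M$.

Our contributions are as follows.

- **Untrusted Server.** For every $L\in[0,\infty]$ we obtain excess loss $\tilde O(\varepsilon_\star)$. The expected number of bits uploaded per machine is
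$$\tilde O\Big(1+\frac{\kappa_\star}M+\min\Big\{d+d\sqrt{\frac{\kappa_\star}M},\ \rho^2n^2\Big\}\Big).\tag{2}$$
When $\kappa_\star\le Md^2$, this saves a factor of at least $\min\{\sqrt M,\sqrt{\kappa_\star}\}$ over Gao et al., up to logarithms.
- **Computation.** The protocol uses at most $nM$ gradients and $\tilde O(nMd)$ arithmetic operations, apart from projections.
- **Lower Bound.** Any protocol with error $\tilde O(\varepsilon_\star)$ needs $\tilde\Omega(\min\{d,\rho^2n^2\})$ bits per machine. So (2) is tight, up to logarithms and the additive $1$, whenever $\kappa_\star\lesssim M$. This covers $LD/G\le\sqrt{M/n}$, and it covers every $L$ when $d\ge\rho^2n^2$.
- **Trusted Server.** A variant attains the trusted-server rate up to logarithms, under approximate DP.

The table takes $d=n$ and $\rho=1$, and omits logarithms.

| Losses | Method | Gradients | Upload per machine |
|---|---|---|---|
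| $LD\asymp G$ | Reshef & Levy (2024), for $M\le n$ | $2nM$ | $n^2$ reals |
| $LD\asymp G$ | Gao et al. (2024) | $(nM)^{9/8}+n^{1/4}M^{5/4}$ | $n^{5/4}M^{1/4}$ reals |
| $LD\asymp G$ | **This paper** | $nM$ | $n+n^{5/4}M^{-1/4}$ bits |
| non-smooth | Gao et al. (2024) | uses proximal steps | $n^{3/2}M^{1/2}$ reals |
| non-smooth | Salgia et al. (2025) | – | $n^2$ bits |
| non-smooth | **This paper** | $nM$ | $n^{3/2}$ bits |

The main idea is that a message dominated by Gaussian noise carries few bits. We design an optimizer that tolerates so much noise that most of its messages are of this kind. We then transmit each message at roughly its information content.

**Remark.** Compared with (1), our main theorem loses logarithmic factors and has $G$ in place of $\tilde\sigma$. It also needs shared randomness, losses defined on all of $\mathbb R^d$, and $n$ at least polylogarithmic. Proposition 5.3 keeps (1) intact, under its original loss assumptions, with a smaller saving. We use $\tilde O(\kappa_\star)$ rounds. This is $\tilde O(n)$ whenever (1) is optimal, but it is more than Gao et al. need. We do not compress the downlink.

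### Related Work

**SCO with DP guarantees.** Bassily et al. (2019) found the optimal rate. For smooth losses, Feldman et al. (2020) attained it in linear time. Zhang et al. (2022) and Choquette-Choo et al. (2025) combine momentum with tree noise, and use smoothness to control sensitivity.

**FL with DP guarantees.** Reshef & Levy (2025) extend their method to partial participation, again with full vectors. The closest work on bits is Salgia et al. (2025), whose cutting-plane method uploads $\tilde O(d^2)$ bits under sub-Gaussian gradient noise. This can beat (2) only when $\kappa_\star>Md^2$. They also state an $\Omega(d^2)$ lower bound for non-smooth losses when $n\gtrsim d$. Since $\kappa_\star/M\le n$, (2) rules out such a bound in our bounded-gradient model when $n\ll d^2$.

**Compression.** Without privacy, and with exact local gradients, upload of order $d+d\sqrt{\kappa/M}$ is known for smooth losses (Li & Richtárik, 2021; He et al., 2023). Chen et al. (2020) showed that privacy noise makes mean estimation cheap to communicate. Mayekar & Tyagi (2020) and Menart & Nikolov (2025) give lower bounds for oracles that encode each gradient or minibatch separately. Our machines keep running sums across steps, so they fall outside those models.

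## 2 Preliminaries

### 2.1 Convex Loss Minimization

Machine $i$ holds $n$ i.i.d. samples from $\mathcal D_i$, independently of the other machines. Its population loss is $f_i$, and $f=\frac1M\sum_if_i$. The domain $\mathcal K$ is compact and convex, with diameter at most $D$. Fix a minimizer $x^*$ of $f$ on $\mathcal K$, and let $f^*=f(x^*)$ and $\mathcal R(x)=\mathbb Ef(x)-f^*$.

**Assumptions.** Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$, where $L=\infty$ means that no smoothness is assumed. The oracle satisfies $\|\nabla f_i(x;z)\|\le G$ for all $x$ and $z$, and its mean over $z\sim\mathcal D_i$ is a subgradient of $f_i$ at $x$. Individual losses need not be smooth or convex.

**Notations.** Let $N=nM$ and $\ell=\max\{10,\lceil\log_2(Nd)\rceil\}$. The symbol $\tilde O$ hides powers of $\ell$, and $C$ is a large absolute constant. We write $\Pi_{\mathcal K}$ for projection onto $\mathcal K$, and $\mathrm{clip}_a$ for projection onto the centered ball of radius $a$. The Gaussian $\mathcal N(s,\sigma^2)$ has variance $\sigma^2$ in each coordinate.

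### 2.2 Differential Privacy

Call a mechanism *$\rho$-private* if it is $(\alpha,\alpha\rho^2/2)$-RDP for all $\alpha>1$. That is, the Rényi divergence $\mathbb D_\alpha$ between its outputs on datasets differing in one sample is at most $\alpha\rho^2/2$. We use three facts from Mironov (2017).

- Adding $\mathcal N(0,\sigma^2)$ to a vector of sensitivity $a$ is $(a/\sigma)$-private.
- Squared privacy levels add under adaptive composition.
- Post-processing preserves privacy.

### 2.3 Federated Learning

With an untrusted server, the whole transcript must be $\rho$-private for each machine's data. The transcript includes the shared randomness. The shared randomness used in a message is fresh, meaning independent of everything that precedes the message. With a trusted server, only the queries and the output must be private.

Messages are prefix-free bit strings. We write $B$ for the expected total number of uploaded bits, divided by $M$.

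## 3 Our Algorithm Mechanisms

### 3.1 Tree Noise with Matched Feedback

Let $T\le2^{\ell-1}$ be a power of two, and let $\mathcal I$ be the binary tree of dyadic intervals in $[T]$. Each $t$ lies in at most $\ell$ intervals. Fix a center $y$. Draw independently $X_0\sim\mathcal N(0,r^2/d)$ and $Z_I\sim\mathcal N(0,\tau^2)$ for $I\in\mathcal I$. Given gradient estimators $g_t(\cdot)$, set
$$w_t=\sum_{I\ni t}\Big(Z_I-\eta\sum_{s\in I,\,s<t}g_s(x_s)\Big),\qquad X_t=X_{t-1}+w_t,\qquad x_t=y+\frac{X_t}{T+t}.\tag{3}$$

This combines tree noise (Dwork et al., 2010; Chan et al., 2011) with anytime averaging (Cutkosky, 2019). In addition, each noise vector undergoes gradient descent while its interval is active.

**Lemma 3.1.** *Let $\Phi$ be convex and differentiable. Let $g_1,\dots,g_T$ be independent random maps, independent of $(X_0,Z)$, with $\mathbb Eg_t(x)=\nabla\Phi(x)$ and $\|g_t(x)\|\le4G$. Put $R=r+T(\tau\sqrt{\ell d}+4\eta\ell TG)$. Then for all $t\le T$,*
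$$(T+t)\mathbb E\Phi(x_t)\le T\,\mathbb E\Phi(x_0)+t\Phi(x^*)+\frac{\|x^*-y\|^2+2\tau^2d\ln(R/r)}{2\eta}+\frac{\eta\ell}2\sum_{s\le t}\mathbb E\|g_s(x_s)\|^2 .$$

There are $2T-1$ noise vectors, but the bound pays for only logarithmically many. The proof, in Appendix A.1, adapts the volume-preservation argument behind the work inequality of Jarzynski (1997). It relies on the noise being Gaussian, so an ordinary quantizer would not suffice.

### 3.2 Sending a Gaussian Message

The routine $\mathrm{Send}(s,\sigma)$ lets the server decode an approximate sample of $\mathcal N(s,\sigma^2)$. Compressing private messages by rejection sampling follows Bassily & Smith (2015) and Feldman & Talwar (2021); see also Liu et al. (2024). The random rotation follows Suresh et al. (2017).

Rescale so that $\sigma=1$, and pad with zeros so that $d$ is a power of two. Put $\Lambda=10\ell$ and $J=64\Lambda^3$. Randomness is private to the machine unless we call it shared.

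1. **Scale.** Draw $a\sim\mathcal N(\|s\|,1)$. Send the least $K\in\{1,2,4,\dots\}$ with $K\ge\min\{a^2,d\}$, and a flag for $a^2>d$. If the flag is set, round a sample of $\mathcal N(s,1)$ to the nearest $p\in\mathbb Z^d$, and send $p$ with an Elias code. Otherwise let $p=0$.
2. **Flatten.** Let $Q$ be the normalized Hadamard matrix times a shared random diagonal sign matrix. Split $Q(s-p)$ into $K$ equal blocks $v_k$, and put $\mu_k=\mathrm{clip}_{2\Lambda}(v_k)/\sqrt J$.
3. **Select.** For each block, take $8J$ shared standard Gaussian vectors $\xi\in\mathbb R^{d/K}$. For each of them send one bit, which accepts $\xi$ with probability
$$\pi_{\mu_k}(\xi)=\tfrac12\exp\big(\mathrm{clip}_{1/2}(\langle\mu_k,\xi\rangle-\|\mu_k\|^2/2)\big).$$
4. **Decode.** Let $\hat v_k$ be $J^{-1/2}$ times the sum of the first $J$ accepted vectors, or $0$ if there are fewer. Return $p+Q^\top\hat v$.

**Lemma 3.2.** *There is an absolute constant $c_0\ge1$ such that:*

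*(a) The decoded vector is within total variation distance $4^{-\ell}/\ell$ of $\mathcal N(s,\sigma^2)$.*

*(b) If $s$ has sensitivity $h$, the message and its shared randomness are jointly $(c_0h/\sigma)$-private.*

*(c) If $\|s\|/\sigma\le2^{O(\ell)}$, the expected length is $O\big(\ell^3(1+\min\{\|s\|^2/\sigma^2,d\})\big)$ bits, and coding takes $O(d\ell^3)$ expected operations.*

The proof is in Appendix A.2.

## 4 Compressed Tree Feedback for Differentially-Private FL

**Algorithmic Approach.** We work in stages, each of which reduces a bound $\Delta$ on the excess loss by a factor $3/4$. A stage uses the parameters
$$\lambda=\frac\Delta D,\qquad\kappa=\kappa(\Delta),\qquad\bar L=\max\Big\{L,\frac\Delta{D^2}\Big\},\qquad\gamma=\frac1{50\bar L},\qquad n_0=\Big\lfloor\frac n{4\ell}\Big\rfloor,$$
$$T=2^{\lceil\log_2(2^{16}\ell\kappa)\rceil},\qquad q=\Big\lceil\frac M\kappa\Big\rceil,\qquad V=\frac{qT}M,\qquad b=\Big\lfloor\frac{n_0}{6V}\Big\rfloor,\qquad\eta=\frac{10D}{T\lambda},$$
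$$r=\frac\Delta{40G},\qquad\tau=\frac D{2\sqrt{\ell d}},\qquad\sigma_0=\lambda\sqrt{\frac M{2d}},\qquad\sigma=\frac{q\tau}{\eta\ell\sqrt M}=\frac{V\lambda\sqrt M}{20\ell^{3/2}\sqrt d}.$$
It has $T$ steps, and each step visits $q$ random machines. Thus $V$ is the mean number of visits per machine. Machines subtract a reference gradient from their estimates, as in Johnson & Zhang (2013) and Mishchenko et al. (2019). Under smoothness this makes the transmitted vectors short.

We enforce the constraint with a smoothed penalty (Nesterov, 2005), centered at a gradient estimate $c$:
$$\psi(x)=\max_{\|u\|\le G}\min_{v\in\mathcal K}\Big\{\langle u,x-v\rangle-\frac\gamma2\|u+c\|^2\Big\}.$$
Write $x^+=\Pi_{\mathcal K}(x-\gamma c)$. Appendix B.2 shows that $\nabla\psi(x)=\mathrm{clip}_G((x-x^+)/\gamma-c)$.

For $I\in\mathcal I$, let $\mathrm{dep}(I)$ be the number of its strict ancestors. If $I$ is a right child, $I^-$ denotes its sibling. Let $m_I$ be the number of distinct machines visited during $I$.

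**Algorithm 1** (inputs: a target $\varepsilon$ and a point $y\in\mathcal K$)

Draw a public schedule of independent uniform machines $i_{t,j}$, for each stage, $t\in[T]$ and $j\in[q]$. If some machine has more than $6V$ visits in some stage, abort and output $y$. Otherwise, for $\Delta=GD,\frac34GD,(\frac34)^2GD,\dots$, as long as $\Delta\ge\varepsilon$:

1. Machine $i$ averages $\nabla f_i(y;z)$ over $n_0$ fresh samples and sends the result with $\mathrm{Send}(\cdot,\sigma_0)$. Call the decoded vector $\hat h_i$.
2. Set $h_i=\mathrm{clip}_G(\hat h_i)$, $\bar h=\frac1M\sum_ih_i$ and $c=\mathrm{clip}_G(\frac1M\sum_i\hat h_i)$. The server draws $X_0\sim\mathcal N(0,r^2/d)$.
3. For $t=1,\dots,T$:
   - **Server.** For each $I$ that starts at $t$, draw $W_I\sim\mathcal N(0,\tau^2)$ if $I$ is not a right child. For a right child, draw
   $$W_I\sim\mathcal N\Big(-\eta\,\mathrm{dep}(I)\,U_{I^-},\ \ \tau^2-m_{I^-}\big(\eta\,\mathrm{dep}(I)\,\sigma/q\big)^2\Big).$$
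   Set $X_t=X_{t-1}+\sum_{I\ni t}W_I$ and $x_t=y+X_t/(T+t)$.
   - **Machines.** For each $j\in[q]$, machine $i=i_{t,j}$ computes $u_{t,j}=\frac1b\sum_z\nabla f_i(x_t;z)-h_i$ on $b$ fresh samples.
   - **Upload.** For each left child $I$ that ends at $t$, every machine $i$ visited during $I$ calls $\mathrm{Send}(s_{I,i},\sigma)$. Here $s_{I,i}$ is the sum of its vectors $u$ from $I$. From the decoded vectors, the server forms
   $$U_I=\frac1q\sum_i\hat s_{I,i}+\sum_{s\in I}\big(\bar h+\nabla\psi(x_s)\big).$$
4. Replace $y$ by $x_T^+$.

Output $y$.

The variance in step 3 is nonnegative by the choice of $\sigma$.

If $L=\infty$, we add an independent $\mathcal N(0,\varepsilon^2/(G^2d))$ vector to the argument of each oracle call. This replaces $f_i$ by a convex function between $f_i$ and $f_i+\varepsilon$ that has a finite smoothness constant (Duchi et al., 2012). We run the algorithm with that constant, which cannot increase $\kappa$. From now on $L$ is finite.

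**Computational Complexity.** Each sample is used for at most one gradient. By Lemma 4.1 below there are at most $\ell N$ calls to Send, so the total work is $\tilde O(Nd)$, plus one projection per step.

### 4.1 Gradient Error & Stage Analysis

Throughout the analysis we assume
$$n\ge C\ell^2,\qquad CGD\ell/\sqrt N\le\varepsilon\le GD.\tag{4}$$

**Lemma 4.1.** *There are at most $2\ell$ stages and at most $\ell N$ calls to Send. The abort probability is at most $2^{-\ell}$. In every stage,*
$$\ell\le V\le2^{17}\ell\Big(1+\frac\kappa M\Big),\quad T\le\frac N2,\quad b\ge\frac{n_0}{12V},\quad\frac{G^2}b\le(\kappa+M)\lambda^2,\quad\frac{G^2}{n_0}\le\frac{M\lambda^2}2.$$

Within a stage, define
$$\Phi=f+\psi,\qquad e=\frac\gamma2\|c-\nabla f(x^*)\|^2,\qquad P(x)=\Phi(x)-f^*+e.$$

**Lemma 4.2.** *The function $\Phi$ is convex and $2G$-Lipschitz, and $\Phi\le f$ on $\mathcal K$. For all $x\in\mathbb R^d$ we have $P(x)\ge0$ and*
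$$\frac1M\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2LP(x),\qquad\|\nabla\Phi(x)\|^2\le102\bar LP(x),$$
$$0.96\,\big(f(x^+)-f^*\big)\le\Phi(x)-f^*+2e.$$

In the *Gaussian run*, each call to Send returns its input plus exact, independent Gaussian noise. The *ideal run* is the Gaussian run with unlimited samples and no abort.

**Lemma 4.3.** *Suppose a stage of the ideal run starts with $\mathcal R(y)\le\Delta$. Then $\mathcal R(x_T^+)\le\frac34\Delta$, and $\mathbb E\|u_{t,j}\|^2\le21(\kappa+M)\lambda^2$ for every visit.*

These lemmas are proved in Appendix B.

## 5 Untrusted Server

Let
$$\varepsilon_0=CGD\Big(\frac\ell{\sqrt{nM}}+\frac{\ell^3\sqrt d}{\rho n\sqrt M}\Big).$$

### 5.1 Privacy Guarantees

**Theorem 5.1.** *If $n\ge C\ell^2$ and $\varepsilon_0\le\varepsilon\le GD$, the transcript of Algorithm 1 is $\rho$-private for every machine. The only property of the losses that this requires is $\|\nabla f_i(x;z)\|\le G$.*

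*Proof Sketch.* Given the past transcript, a sample affects at most $\ell$ calls to Send. We compose Lemma 3.2(b) over these calls. Appendix C.1 gives the details.

### 5.2 Convergence and Communication Guarantees

**Theorem 5.2 (Main theorem).** *Let $L\in[0,\infty]$, $n\ge C\ell^2$ and $\varepsilon_0\le\varepsilon\le GD$. For arbitrary distributions $\mathcal D_1,\dots,\mathcal D_M$, Algorithm 1 is $\rho$-private and outputs $y\in\mathcal K$ with $\mathcal R(y)\le3\varepsilon$. It uses at most $nM$ gradients and $\tilde O(\kappa(\varepsilon))$ rounds, and*
$$B=\tilde O\bigg(1+\frac{\kappa(\varepsilon)}M+d\,\min\Big\{1+\sqrt{\frac{\kappa(\varepsilon)}M},\ \frac{G^2D^2}{M\varepsilon^2}\Big\}\bigg).\tag{5}$$

Taking $\varepsilon=\varepsilon_0$ gives (2). The full proof is in Appendix D.1.

*Proof Sketch.* The real and ideal runs can be coupled to agree with high probability, so Lemma 4.3 gives the error bound. Apart from a fixed overhead, sending $s$ costs $\tilde O(\sqrt d\,\|s\|/\sigma)$ bits. This expression is subadditive in $s$. Hence the cost of each tree level is controlled by $\sum_{t,j}\|u_{t,j}\|$, which Lemma 4.3 bounds.

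The same code also compresses the original method, with no logarithmic loss in accuracy.

**Proposition 5.3.** *Let $\rho\le1$, and assume only that each individual loss is convex, $G$-Lipschitz and $L$-smooth on $\mathcal K$. A $\rho$-private protocol attains (1) with $n$ rounds, $2nM$ gradients and*
$$B=\tilde O\big(n+\min\{\rho^2n^2,(\rho nd)^{2/3}\}\big).$$

### 5.3 Lower Bound

**Theorem 5.4.** *Let $\mathcal K$ be a ball of diameter $D$, and let $\varepsilon\le GD/8$. Suppose a protocol, private or not, has excess loss at most $\varepsilon$ for all $G$-Lipschitz linear losses. Then on some instance*
$$B\ge\frac d{72}\min\Big\{1,\frac{G^2D^2}{64M\varepsilon^2}\Big\}.$$

When $\kappa(\varepsilon)\lesssim M$, this matches (5) up to logarithms and the additive $1$. The proof adapts the Fisher-information method of Barnes et al. (2020) and the fingerprinting identity (Bun et al., 2017). Proposition 5.3 and Theorem 5.4 are proved in Appendices D.2 and D.3.

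## 6 Trusted Server

We make three changes to Algorithm 1.

- The machines call Send with $\sigma_0/2$ and $\sigma/2$, and the variance of $W_I$ is computed with $\sigma/2$.
- The server adds $\mathcal N(0,3\sigma_0^2/(4M))$ to $\frac1M\sum_i\hat h_i$ before clipping.
- The server keeps its own noise secret.

**Theorem 6.1.** *Let $n\ge C\ell^2$ and*
$$CGD\Big(\frac\ell{\sqrt{nM}}+\frac{\ell^3\sqrt d}{\rho nM}\Big)\le\varepsilon\le GD.$$
*The modified algorithm satisfies the error, gradient, round and bit bounds of Theorem 5.2. On every dataset, its queries and output are within total variation distance $2^{-\ell}$ of those of a $\rho$-private mechanism.*

The distance can be reduced by taking $\ell$ larger throughout. The proof is in Appendix C.2.

## 7 Conclusion

One pass over the data suffices for near-optimal private federated SCO with an upload far below one vector per gradient, at any level of smoothness. The upload is essentially optimal when $\kappa_\star\lesssim M$. We have not shown that the term $d\sqrt{\kappa_\star/M}$ is necessary for arbitrary protocols. We also do not know whether it can be combined with $\tilde O(\sqrt{\kappa_\star})$ rounds in one pass.

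## A Proofs of Section 3

### A.1 Proof of Lemma 3.1

Define $v^t=(v^t_I)_{I\in\mathcal I}$ by $v_I^t=Z_I-\eta\sum_{s\in I,\,s\le t}g_s(x_s)$. Then $w_t=\sum_{I\ni t}v_I^{t-1}$. Let $m$ be the vector with $x^*-y$ in the root block and zero in all other blocks.

**Convexity.** By (3), $(T+s)x_s-(T+s-1)x_{s-1}=y+w_s$. The gradient inequality at $x_s$, applied to $x_{s-1}$ and to $x^*$, gives
$$(T+s)\Phi(x_s)-(T+s-1)\Phi(x_{s-1})-\Phi(x^*)\le\langle\nabla\Phi(x_s),y+w_s-x^*\rangle .$$
Since $s$ lies in at most $\ell$ intervals,
$$\|v^s-m\|^2\le\|v^{s-1}-m\|^2-2\eta\langle g_s(x_s),y+w_s-x^*\rangle+\eta^2\ell\|g_s(x_s)\|^2 .$$
The pair $(x_s,w_s)$ is independent of the map $g_s$, so the two inner products have equal expectations. Sum over $s\le t$, and use $\mathbb E\|Z-m\|^2=\mathbb E\|Z\|^2+\|x^*-y\|^2$. The lemma then follows from
$$\mathbb E\|Z\|^2-\mathbb E\|v^t-m\|^2\le2\tau^2d\ln(R/r),\tag{6}$$
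which we now prove.

**Volume preservation.** Fix the maps $g_s$. Step $s$ first adds a function of $v$ to $X$, and then adds a function of $X$ to $v$. By Fubini's theorem, both operations preserve Lebesgue measure. Hence so does the map $(X_0,Z)\mapsto(X_t,v^t)$.

Let $p_0$ be the density of $(X_0,Z)$, and let $p_1$ be the density of $\mathcal N(0,R^2/d)\otimes\mathcal N(m,\tau^2)$. Then
$$\mathbb E\,\frac{p_1(X_t,v^t)}{p_0(X_0,Z)}=\int p_1=1.$$
Average over the maps $g_s$ and apply Jensen's inequality to the logarithm. This gives
$$\frac{\mathbb E\|Z\|^2-\mathbb E\|v^t-m\|^2}{2\tau^2}\le d\ln\frac Rr+\frac d2\Big(\frac{\mathbb E\|X_t\|^2}{R^2}-1\Big).$$
By (3), $(\mathbb E\|w_s\|^2)^{1/2}\le\tau\sqrt{\ell d}+4\eta\ell TG$. So $\mathbb E\|X_t\|^2\le R^2$, and (6) follows. ∎

### A.2 Proof of Lemma 3.2

We take $\sigma=1$. Note that $\|\mu_k\|\le1/(4\sqrt\Lambda)$ and $0.3\le\pi_{\mu_k}\le0.825$ always hold.

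**(a)** Put $\delta=\exp(-\Lambda/2)$. By Gaussian concentration, except with probability $3\delta$, step 1 gives
$$\|s-p\|\le\tfrac32\sqrt K+\sqrt\Lambda\le2\sqrt{\Lambda K}.$$
By Hoeffding's inequality, $\|Q(s-p)\|_\infty\le\|s-p\|\sqrt{\Lambda/d}$ except with probability $2d\delta$. When both bounds hold, $\|v_k\|\le2\Lambda$, and so $\mu_k=v_k/\sqrt J$ for every $k$.

Fix a block, write $\mu=\mu_k$, and let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Wherever the exponent in $\pi_\mu$ is not clipped, $2\pi_\mu\varphi_0=\varphi_\mu$. Under $\varphi_0$ or $\varphi_\mu$, that exponent is Gaussian with mean $\mp\|\mu\|^2/2$ and variance $\|\mu\|^2$. Under either law it is therefore clipped with probability at most $2\delta$. Thus $\|2\pi_\mu\varphi_0-\varphi_\mu\|_1\le6\delta$.

In an infinite sequence of trials, the accepted vectors are i.i.d. with density proportional to $\pi_\mu\varphi_0$. This law is within total variation distance $6\delta$ of $\varphi_\mu$. By Hoeffding's inequality, $8J$ trials give fewer than $J$ acceptances with probability at most $\exp(-0.49J)\le\delta$.

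If the accepted vectors had law exactly $\varphi_{\mu_k}$, then $\hat v_k\sim\mathcal N(v_k,1)$ and the output would be $\mathcal N(s,1)$. The total distance is therefore at most
$$\big(3+2d+K(6J+1)\big)\delta\le12dJ\exp(-5\ell).$$
Since the padded dimension is at most $2^{\ell+1}$ and $\ell\ge10$, this is at most $4^{-\ell}/\ell$.

**(b)** Step 1 post-processes two Gaussian mechanisms of sensitivity $h$. Condition on its output and on $Q$. Consider one trial under parameters $\mu$ and $\mu'$, and let $\theta=\|\mu-\mu'\|\le1/2$. Let $Y$ be the log-likelihood ratio of the pair $(\xi,\text{bit})$. Take expectations under $\mu'$, so that $\mathbb E\exp(Y)=1$.

Both $\ln\pi$ and $\ln(1-\pi)$ are $5$-Lipschitz in the exponent. Hence $|Y|\le5\theta(|\chi|+1)$ for a standard Gaussian scalar $\chi$.

*Case $\alpha\theta\le1$.* Using $\alpha^k-\alpha\le(k-1)(\alpha-1)\alpha^{k-1}$,
$$\mathbb E\exp(\alpha Y)-1=\sum_{k\ge2}\frac{\alpha^k-\alpha}{k!}\mathbb EY^k\le\frac{\alpha(\alpha-1)}2\,\mathbb E\big[Y^2\exp(\alpha|Y|)\big]=O\big(\alpha(\alpha-1)\theta^2\big).$$

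*Case $\alpha\theta>1$.* Here $\alpha>2$, and
$$\mathbb E\exp(\alpha Y)\le2\exp(5\alpha\theta+12.5\alpha^2\theta^2)\le\exp(19\alpha^2\theta^2).$$

In both cases $\mathbb D_\alpha=O(\alpha\theta^2)$. Clipping is nonexpansive, so the values $\theta^2$ over all trials sum to $8J\sum_k\|\mu_k-\mu_k'\|^2\le8h^2$. Composition finishes the proof.

**(c)** Step 3 sends $8JK$ bits, and $K\le1+2\min\{a^2,d\}$. The vector $p$ costs $O(d\ell)$ bits in expectation, and is sent only when $K=d$. Finally, $\mathbb E\min\{a^2,d\}\le\min\{\|s\|^2+1,d\}$. The Hadamard transform takes $O(d\ell)$ operations, and the trials take $O(dJ)$. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

There are at most $1+\log_{4/3}\sqrt N\le2\ell$ stages. By (4), $n_0\ge n/(8\ell)\ge C\ell/8$ and
$$1\le\kappa\le\frac{G^2}{\lambda^2}\le\frac N{C^2\ell^2}\le\frac{8Mn_0}{C^2\ell}.\tag{7}$$

The bounds on $V$ follow from $M/\kappa\le q\le1+M/\kappa$ and $2^{16}\ell\kappa\le T\le2^{17}\ell\kappa$. Together with (7), they give $6V\le n_0$ for large $C$. Therefore $b\ge\max\{1,n_0/(12V)\}$ and $T\le MV\le N/2$.

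The bound on $G^2/n_0$ follows from (7). So does the bound on $G^2/b$, because
$$\frac{G^2}b\le12\cdot2^{17}\,\ell\,(\kappa+M)\frac{G^2}{Mn_0}.$$

A stage makes at most $M+\ell MV\le\ell Mn_0$ calls, so there are at most $\ell N$ in total. Without an abort, a machine uses at most $2n_0$ samples per stage, and so at most $n$ overall.

A machine's number of visits in a stage is binomial with mean $V$. By Chernoff's bound it exceeds $6V$ with probability at most $2^{-6V}$. A union bound gives abort probability at most $2\ell M2^{-6\ell}\le2^{-\ell}$. ∎

### B.2 Proof of Lemma 4.2

The function $\psi$ is the conjugate of a $\gamma$-strongly convex function whose domain is the ball of radius $G$. So it is convex, $G$-Lipschitz and $(1/\gamma)$-smooth, and its gradient is the maximizing $u$. Choosing $v=x$ shows that $\psi\le0$ on $\mathcal K$.

**The gradient bounds.** Choose $u=-\nabla f(x^*)$ in the definition of $\psi$. By optimality of $x^*$, the inner minimum is attained at $v=x^*$. Hence
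$$P(x)\ge\mathcal B(x):=f(x)-f^*-\langle\nabla f(x^*),x-x^*\rangle\ge0 .$$
Apply the standard inequality for smooth convex functions to each $f_i$, and average:
$$\|\nabla f(x)-\nabla f(x^*)\|^2\le\frac1M\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\mathcal B(x).\tag{8}$$
This proves the first inequality. For later use, note that $\mathcal B(x)\le f(x)-f^*$ when $x\in\mathcal K$. The second inequality holds because $P$ is nonnegative and $51\bar L$-smooth.

**The bound at $x^+$.** Let $\nu=(x-x^+)/\gamma-c$, which is an outer normal to $\mathcal K$ at $x^+$. Let $u=\mathrm{clip}_G(\nu)$. Then $(u,x^+)$ is a saddle point in the definition of $\psi$. Thus $\nabla\psi(x)=u$ and
$$\psi(x)=\gamma\langle u,c+\nu\rangle-\tfrac\gamma2\|u+c\|^2.$$
Put $a=\nabla f(x^+)$. By convexity, $f(x)\ge f(x^+)+\gamma\langle a,c+\nu\rangle$.

We also have $\langle a+u,\nu-u\rangle\ge0$. Indeed, if $\nu\ne u$, then $\nu-u$ is a positive multiple of $u$, and $\|u\|=G\ge\|a\|$. Therefore
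$$\Phi(x)-f(x^+)\ge\gamma\langle a+u,c+u\rangle-\tfrac\gamma2\|c+u\|^2\ge-\tfrac\gamma2\|a-c\|^2 .$$
By (8), $\frac\gamma2\|a-c\|^2\le2\gamma L(f(x^+)-f^*)+2e$. Since $2\gamma L\le0.04$, the claim follows. ∎

### B.3 Proof of Lemma 4.3

**The stage is an instance of (3).** Condition on $y$ and the vectors $\hat h_i$. View $u_{t,j}$ as a function of the query point, and set
$$g_t(x)=\bar h+\nabla\psi(x)+\frac1q\sum_{j}u_{t,j}(x).$$
These maps are independent, are bounded by $4G$, and have mean $\nabla\Phi$.

In the ideal run, $U_I$ equals $\sum_{s\in I}g_s(x_s)$ plus independent $\mathcal N(0,m_I\sigma^2/q^2)$ noise. We may therefore write
$$W_I=Z_I-\eta\,\mathrm{dep}(I)\sum_{s\in I^-}g_s(x_s)$$
for right children, and $W_I=Z_I$ for all other intervals. Given the schedule and the samples, the $Z_I$ are i.i.d. $\mathcal N(0,\tau^2)$. Hence they are independent of the maps $g_t$.

For $s<t$, exactly one right child $I$ has $t\in I$ and $s\in I^-$. Exactly $\mathrm{dep}(I)$ intervals then contain both $s$ and $t$. So $\sum_{I\ni t}W_I=w_t$, as required.

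From here on, expectations also average over $y$ and the $\hat h_i$.

**Reference gradients.** Given $y$, the errors $\hat h_i-\nabla f_i(y)$ are independent and centered. Their second moments are at most $G^2/n_0+d\sigma_0^2\le M\lambda^2$. Clipping does not increase the distance to a point of norm at most $G$, so
$$\mathbb E\|h_i-\nabla f_i(y)\|^2\le M\lambda^2,\qquad\mathbb E\|c-\nabla f(y)\|^2\le\lambda^2\le\bar L\Delta.$$
With (8), this gives $\mathbb Ee\le\gamma(\bar L\Delta+2L\Delta)\le0.06\Delta$.

**Second moments.** Let $\bar P=\max_{t\in[T]}\mathbb EP(x_t)/\Delta$, which is finite. We claim that
$$\mathbb E\|\nabla\Phi(x_t)\|^2\le102\kappa\lambda^2(1+\bar P),\qquad\mathbb E\|u_{t,j}\|^2\le7(\kappa+M)\lambda^2(1+\bar P).\tag{9}$$
Note that $\kappa\lambda^2=\min\{\bar L\Delta,G^2\}$. If the minimum is $G^2$, then (9) holds because both vectors have norm at most $2G$.

Otherwise, the first bound follows from Lemma 4.2. For the second, separate the minibatch variance, and compare $\nabla f_i(x_t)$ with $h_i$ through $\nabla f_i(x^*)$ and $\nabla f_i(y)$. Lemma 4.2 and (8) give
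$$\mathbb E\|u_{t,j}\|^2\le G^2/b+3\big(2L\Delta\bar P+2L\Delta+M\lambda^2\big).$$
The bound on $G^2/b$ in Lemma 4.1 completes the proof of (9).

Since $(\kappa+M)/q\le2\kappa$, we obtain
$$\mathbb E\|g_t(x_t)\|^2\le\mathbb E\|\nabla\Phi(x_t)\|^2+\tfrac1q\mathbb E\|u_{t,1}\|^2\le116\kappa\lambda^2(1+\bar P).$$

**Applying Lemma 3.1.** We bound its terms in turn.

- We have $\Phi(x^*)\le f^*$ and $\mathbb E\Phi(x_0)-f^*\le\Delta+2Gr=1.05\Delta$.
- By (7), $R/r\le1621\,\ell TG^2/\lambda^2\le N^2$. So $2\tau^2d\ln(R/r)\le D^2$, and the fraction is at most $D^2/\eta=0.1\,T\Delta$.
- The last term is at most $580\,\ell\kappa\Delta(1+\bar P)\le0.01\,T\Delta(1+\bar P)$.

Therefore
$$\mathbb E\Phi(x_t)-f^*\le\frac T{T+t}\,(1.16+0.01\bar P)\,\Delta .$$
Adding $\mathbb Ee$ gives $\bar P\le1.22+0.01\bar P$, so $\bar P\le2$. With (9), this proves the bound on $u_{t,j}$.

At $t=T$ we get $\mathbb E\Phi(x_T)-f^*\le0.59\Delta$. Lemma 4.2 then yields $\mathcal R(x_T^+)\le0.71\Delta/0.96\le\frac34\Delta$. ∎

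## C Proof of Privacy

### C.1 Proof of Theorem 5.1

Fix the schedule and any smoothing vectors, both of which are independent of the data. Change one sample of machine $i$. Given the past transcript, the queries and the vectors $h_i$ are fixed.

If the sample is used in step 1, it changes the input of one call, by at most $2G/n_0$. If it is used in a visit, it changes the inputs of at most $\ell$ calls, each by at most $2G/b$. The schedule determines which calls these are, and all other inputs are unchanged.

By Lemma 3.2(b) and composition, the privacy level is at most $2c_0A$, where
$$A:=\max\Big\{\frac G{n_0\sigma_0},\frac{G\sqrt\ell}{b\sigma}\Big\}\le\frac{240\,G\ell^2\sqrt d}{n_0\lambda\sqrt M}\le\frac{1920\,GD\ell^3\sqrt d}{\varepsilon n\sqrt M}.\tag{10}$$
For $\varepsilon\ge\varepsilon_0$ and large $C$, we get $2c_0A\le\rho$. ∎

### C.2 Proof of Theorem 6.1

In the modified ideal run, the $Z_I$ are still i.i.d. $\mathcal N(0,\tau^2)$, and the bounds on $h_i$ and $c$ in B.3 still hold. Message lengths change by constant factors. Apart from privacy, Appendix D.1 uses only (4), so its conclusions carry over.

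Now consider the Gaussian run. Condition on the schedule, the smoothing vectors and the noise added by the calls. The queries and the output are functions of $c$, $X_0$ and the $W_I$ of the various stages. Each $W_I$ contains fresh server noise of variance at least $3\tau^2/4$.

Fix the previously released values and change one sample of machine $i$.

- A sample used in a visit changes one $g_t(x_t)$, by at most $2G/(qb)$.
- A sample used in step 1 changes $h_i$ by at most $2G/n_0$. The changes in the $g_t(x_t)$ then have total norm at most $(T/M+6V/q)\cdot2G/n_0\le3G/(qb)$. The sample also changes $\frac1M\sum_i\hat h_i$ by at most $2G/(n_0M)$.

On each tree level, the sensitivities of the $W_I$ thus sum to at most $3\eta\ell G/(qb)$. The squared privacy level is at most
$$\frac{\ell\,(3\eta\ell G/(qb))^2}{3\tau^2/4}+\frac{(2G/(n_0M))^2}{3\sigma_0^2/(4M)}\le\frac{18A^2}M.$$
By (10) and the hypothesis on $\varepsilon$, this is at most $\rho^2$. The conditioning variables are independent of the data, so discarding them is post-processing.

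Finally, on every dataset, Lemma 3.2(a) couples the real run to the Gaussian run except with probability $\ell N\cdot4^{-\ell}/\ell\le2^{-\ell}$. ∎

## D Proof of Convergence and Communication

### D.1 Proof of Theorem 5.2

Privacy is Theorem 5.1. Lemma 4.1 gives the gradient count. There are at most $2\ell$ stages, each with $T+1=O(\ell\kappa(\varepsilon))$ rounds.

**Error.** The algorithm uses messages only through their decoded values. Couple the real and ideal runs one call at a time. By Lemmas 3.2(a) and 4.1, they agree except with probability $2\cdot2^{-\ell}\le2/N$.

Initially $\mathcal R(y)\le GD$. By induction with Lemma 4.3, the ideal run ends with excess loss below $\varepsilon$. The coupling adds at most $2GD/N\le\varepsilon$, and smoothing adds at most $\varepsilon$.

**Bits.** In the real run, inputs in step 1 have norm at most $G$, and inputs in step 3 have norm at most $12GV$. By (7), Lemma 3.2(c) applies to all of them. Per stage, each machine makes at most $1+6V\ell=\tilde O(1+\kappa/M)$ calls, which gives the first two terms of (5).

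It remains to bound $\mathbb E\Sigma/M$. Here $\Sigma$ is the sum over all calls of $\min\{\|s\|^2/\sigma_{\rm call}^2,d\}$, where $s$ is the input and $\sigma_{\rm call}$ is the noise level. We give two bounds.

*First bound.* On each tree level, $\sum_I\|s_{I,i}\|\le12GV$ for every machine $i$. Hence
$$\sum_I\frac{\|s_{I,i}\|^2}{\sigma^2}\le\frac{144G^2V^2}{\sigma^2}=\tilde O\Big(\frac{dG^2}{M\lambda^2}\Big).$$
The call in step 1 contributes at most $2dG^2/(M\lambda^2)$. Summing over levels and stages, with $\lambda\ge\varepsilon/D$, gives $\Sigma/M=\tilde O(dG^2D^2/(M\varepsilon^2))$.

*Second bound.* We always have $\Sigma\le\ell Nd$, so passing to the ideal run changes $\mathbb E\Sigma$ by at most $2\ell d$. In the ideal run, use $\min\{a^2,d\}\le a\sqrt d$ for $a\ge0$, the triangle inequality and Lemma 4.3. One tree level contributes to $\mathbb E\Sigma/M$ at most
$$\frac{\sqrt d}{M\sigma}\sum_{t,j}\mathbb E\|u_{t,j}\|\le\frac{\sqrt d\,V\lambda\sqrt{21(\kappa+M)}}\sigma=20\ell^{3/2}d\sqrt{21(1+\kappa/M)}.$$
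Step 1 contributes at most $d$. Summing over levels and stages gives $\tilde O(d+d\sqrt{\kappa(\varepsilon)/M})$.

The smaller of the two bounds yields (5). ∎

### D.2 Proof of Proposition 5.3

We use the following facts from Reshef & Levy (2024, Lemmas 4.1 and 4.2, and Theorem 5.2). At privacy level $\rho'$, in round $t\le n$, machine $i$ sends a sample of $\mathcal N(q_{t,i},\sigma^2)$ with $\sigma=2S\sqrt n/\rho'$. The vector $q_{t,i}$ is the $t$-th partial sum of increments of norm at most $S$. Given the queries, the $t$-th increment depends only on the $t$-th sample. The resulting error is (1), with $\rho'$ in place of $\rho$.

Take $\rho'=\rho/(2c_0)$. Split the rounds into $k=\lceil(\rho^2n^2/d)^{1/3}\rceil\le n$ blocks of length at most $2n/k$. In the first block, let $p=0$. At the first round $t_0$ of each later block, let
$$p=\mathrm{clip}_{Sn}\big(\mathrm{Send}(q_{t_0,i},\sigma\sqrt{k/n})\big).$$
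In round $t$, the server uses $p+\mathrm{Send}(q_{t,i}-p,\sigma)$ as the message of machine $i$.

Every input has sensitivity at most $2S$, so the privacy level is at most $\sqrt2c_0\rho'\le\rho$. The Gaussian run has the same queries as the original algorithm. Coupling to it adds at most $GD/N$ to the error, which (1) absorbs because $\rho\le1$.

If $k=1$, then $\sum_t\|q_{t,i}\|^2/\sigma^2=O(\rho^2n^2)$ always holds. If $k\ge2$, then in the Gaussian run
$$\sum_t\frac{\mathbb E\|q_{t,i}-p\|^2}{\sigma^2}\le n\Big(\frac{2S^2(2n/k)^2}{\sigma^2}+\frac{2dk}n\Big)=O\Big(\frac{\rho^2n^2}{k^2}+dk\Big).$$
In this case the vectors $p$ cost $\tilde O(dk)$ bits, and the coupling adds $\tilde O(d)$ bits, as in D.1. Lemma 3.2(c) and the choice of $k$ give the claim. ∎

### D.3 Proof of Theorem 5.4

Center $\mathcal K$ at the origin, and suppose the upload is at most $B$ on every instance. Let $\beta=\max\{M^{-1/2},8\varepsilon/(GD)\}\le1$. Draw $\theta$ uniformly from $[-\beta,\beta]^d$. Given $\theta$, draw independent signs $v_{ij}$ with means $\theta_j$.

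Every sample of machine $i$ has the loss $-G\langle v_i,x\rangle/\sqrt d$. Write the output as $Du/2$ with $\|u\|\le1$, and let $\bar v=\frac1M\sum_iv_i$. Since $\mathbb E\|\bar v\|\ge\mathbb E\|\theta\|\ge\beta\sqrt d/2$,
$$\frac{GD\beta}8\ge\varepsilon\ge\frac{GD}{2\sqrt d}\Big(\frac{\beta\sqrt d}2-\mathbb E\langle u,\bar v\rangle\Big).\tag{11}$$

**Information.** Let $\mathcal T$ be the transcript, including all shared and server randomness, and let $Y=\sum_i(v_i-\theta)$. Fix $\theta$. The likelihood of a transcript factors over machines, so the $v_i$ remain independent given $\mathcal T$. The law of total variance and Pinsker's inequality give
$$\mathbb E\|\mathbb E[Y\mid\mathcal T]\|^2=\sum_{i,j}\mathbb E\big(\mathbb E[v_{ij}\mid\mathcal T]-\theta_j\big)^2\le2\sum_{i,j}\mathrm I(v_{ij};\mathcal T)\le2\,\mathrm I(v;\mathcal T)\le2MB.$$
Here $\mathrm I$ is mutual information. The last step bounds the entropy of a prefix-free string by its expected length.

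**Correlation.** Differentiating the law of the signs gives $\partial_{\theta_j}\mathbb E_\theta u_j=\mathbb E_\theta[u_jY_j]/(1-\theta_j^2)$. Use $\bar v=\theta+Y/M$ and integrate by parts over $\theta_j$:
$$\mathbb E\langle u,\bar v\rangle=\sum_j\mathbb E\Big[\Big(\frac{\beta^2-\theta_j^2}{2(1-\theta_j^2)}+\frac1M\Big)u_jY_j\Big].$$
Each coefficient lies in $[0,\frac32\beta^2]$, and $u$ is a function of $\mathcal T$. Conditioning on $(\theta,\mathcal T)$ and applying Cauchy–Schwarz gives
$$\mathbb E\langle u,\bar v\rangle\le\tfrac32\beta^2\sqrt{2MB}.$$
Substituting into (11) yields $B\ge d/(72M\beta^2)$, which is the claim. ∎
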